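# Limited Memory Can Be Worse Than None

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fudenberg, Lanzani, and Strack study a myopic agent who recalls about $k$ random past experiences and updates as if there were no others. We ask how badly this agent can do when the truth is drawn from their own prior. Fix a finite decision problem with a unique optimal action in each state and at least three actions that are uniquely optimal at some belief. For large $k$, we construct outcome distributions under which, with probability close to one, action frequencies converge and beliefs approximate any prescribed state-dependent distribution over beliefs with unique best replies. In particular, the agent can be nearly certain of a false state nearly all the time. The result fails with two actions. We also determine the worst-case ratio of equilibrium regret to the regret of an agent with no memory. With $n$ actions, it is of order $k^{(n-1)/2}$ in the worst equilibrium and $k^{(n-2)/2}\log k$ in the best, up to constants that depend only on $n$. The extremal environments depend on $k$, and have large outcome sets and priors that are correlated across actions.

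## 1 Introduction

Forgetting at random looks harmless. A diner who remembers a few randomly selected meals has less evidence than one who keeps a diary, but the evidence is not slanted, and one expects it to be better than nothing. However, which restaurants appear in the sample depends on earlier choices, and those choices responded to meals that are now forgotten. The composition of the sample therefore depends on the truth in a way the diner ignores. This paper determines how much damage that can do.

We use the model of Fudenberg, Lanzani, and Strack [2026], henceforth FLS. They show that limits of action frequencies are *stochastic memory equilibria*, and that these approach self-confirming equilibria as memory capacity grows. They also approximate any random utility model, by choosing the utility function and a true process to which the prior gives very small weight. Their agent is correctly specified in the sense that the truth lies in the support of the prior. We impose the stronger requirement that the truth is drawn from the prior. With perfect memory, this requirement has sharp consequences: posteriors average to the prior, and information has nonnegative value.

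Our first result shows that with three suitably distinct actions, limited memory removes these consequences entirely. We fix the payoffs and the prior over payoff states, and prescribe a distribution of beliefs for each state. A single environment then approximates all of the prescriptions at once, outside an event of small prior probability. The conclusion holds in every equilibrium, and the learning process converges. In the same environment, an agent with perfect memory learns the state in finite time. With two actions, we derive an inequality that every such prescription must satisfy, so three is the smallest number for which the result holds.

Our second result measures the loss. The *price of limited memory* is the largest possible ratio of expected equilibrium regret to the regret from acting on the prior. The corresponding ratio under perfect memory is at most one. With $n$ actions and capacity $k$, the price has exact order $k^{(n-1)/2}$ in the worst equilibrium and $k^{(n-2)/2}\log k$ in the best. Thus the worst case deteriorates as memory improves, and the large-memory limit of FLS is far from uniform across environments.

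Both results use *blind spots*: sample compositions at which the evidence for the true model cannot be read. Different models have different blind spots, so an agent who treats the composition as uninformative thinks it unlikely that they are in one. Their own behavior nonetheless takes them there. These environments are built to locate the limits of the model, and we do not claim that they are typical.

**Related Work** Caplin and Martin [2015] characterize the state-dependent stochastic choice of a Bayesian with a correct prior, and Kadane et al. [1996] study when optional stopping can lead a Bayesian to a foregone conclusion. The closest antecedent of Theorem 1 is Shmaya and Yariv [2016], who show that Bayesian updating loses its testable content if subjects may believe that sample size depends on the state. Here the dependence is real but unperceived, and it must be generated by the agent's own choices.

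Endogenous sampling causes the hot stove effect of Denrell and March [2001], and neglected selection distorts beliefs in Esponda [2008] and Jehiel [2018]. Naive inference can make herds confidently wrong [Eyster and Rabin, 2010]. Fudenberg et al. [2024] show that selective memory can mimic misspecification, and Leung [2026] studies manipulated recall. In our setting every experience is equally likely to be recalled, and the agent's only error is to ignore the information in how often each action appears.

Blind spots are built from the secret sharing scheme of Shamir [1979], combined across access sets as in Ito et al. [1987]. Hardt and Ullman [2014] use cryptography in a similar spirit to bound adaptive data analysis. Our upper bound for the worst equilibrium is an instance of the maximal leakage argument [Issa et al., 2020; Esposito et al., 2021], and the sum it involves is that of Shtarkov [1987]. The bound for the best equilibrium needs an additional fixed-point argument.

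## 2 The Model

An *environment* consists of a set $A$ of $n\ge2$ actions, a finite outcome set $Y$, a utility function $u:A\times Y\to\mathbb R$, and a prior $\mu_0$ with finite support $\Theta\subset\Delta(Y)^A$. The true model $p$ is drawn once from $\mu_0$. Action $a$ then generates independent outcomes with distribution $p_a$ and expected utility $v(a,p)$. Throughout, $\delta_a$ is a point mass and $\|\cdot\|$ is the sup norm.

**Memory and Beliefs** In period $t+1$, each past action-outcome pair is recalled independently with probability $\min\{1,k/t\}$. The *database* $d\in\mathbb N^{A\times Y}$ counts the recalled pairs, and the agent's belief is
$$\mu(p\mid d)\propto\mu_0(p)\prod_{a,y}p_a(y)^{d(a,y)}.$$
An *optimal Markovian policy* $\pi$ assigns a myopic best reply to each belief. We write $\alpha_t$ for the empirical distribution of the first $t$ actions.

**Equilibrium** For $\alpha\in\Delta(A)$, let $\eta^p_\alpha$ be the distribution of databases with independent Poisson coordinates of means $k\alpha(a)p_a(y)$. For a selection $\rho$ of mixed best replies, let
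$$\psi^p_\rho(\alpha)=\sum_d\eta^p_\alpha(d)\,\rho(\mu(\cdot\mid d)).$$
A *stochastic memory equilibrium* at $p$ is a fixed point of $\psi^p_\rho$ for some $\rho$. Denote the set of these by $\mathcal E_k(p)$. The total variation distance between $\eta^p_\alpha$ and $\eta^p_{\alpha'}$ is at most $nk\|\alpha-\alpha'\|$, so $\psi^p_\rho$ is continuous and $\mathcal E_k(p)$ is nonempty.

**Regret** Let $L(a,p)=\max_{a'}v(a',p)-v(a,p)$, extended linearly to mixed actions. An agent with no memory has expected regret
$$R_0=\min_a\sum_p\mu_0(p)L(a,p).$$
The expected regrets in the worst and best equilibria are
$$\overline R_k=\sum_p\mu_0(p)\sup_{\alpha\in\mathcal E_k(p)}L(\alpha,p),\qquad \underline R_k=\sum_p\mu_0(p)\inf_{\alpha\in\mathcal E_k(p)}L(\alpha,p).$$
If the same $\alpha$ generates the database in every model, then $\mu(\cdot\mid d)$ is the true conditional distribution of $p$. A best reply then does at least as well as any constant action, so
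$$\sum_p\mu_0(p)L(\psi^p_\rho(\alpha),p)\le R_0\qquad\forall\alpha,\rho.\tag{1}$$
In equilibrium $\alpha$ varies with $p$, and this matters even in simple cases.

**Example 1.** Consider the skewness example in Section 4.2 of FLS. A safe action pays $c$. With prior probability $q$, a risky action is good and pays $1/b$ with probability $b$ and zero otherwise. A bad risky action always pays zero. Let $\underline c=q(1-b)/(1-qb)<c<q$. The agent then plays safe exactly when they recall a failure and no success.

The equilibrium frequency $z$ of the safe action in the good model solves $z=e^{-kb(1-z)}-e^{-k(1-z)}$, and its frequency $z'$ in the bad model solves $z'=1-e^{-k(1-z')}$. For small $k$ the solutions are unique, with
$$z=(1-b)\Big(k-\tfrac{3-b}{2}k^2\Big)+O(k^3),\qquad z'=k-\tfrac32k^2+O(k^3).$$
The gain over having no memory is $(1-q)cz'-q(1-c)z$. At $c=\underline c$ this expression is $-q(1-c)b(1-b)k^2/2+O(k^3)$. So memory is harmful when $k$ is small and $c$ is close enough to $\underline c$.

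Applying (1) to one model at a time gives $\overline R_k\le|\Theta|R_0$. Large losses therefore require many models.

## 3 Blind Spots

This section provides the tool behind our constructions. It lets us choose which sample compositions reveal the truth, subject only to the requirement that larger samples reveal more.

**Definition 1.** A *design* consists of a finite set $S$ of signals and a finite set $T$ of types with a full-support prior $\nu$. Each type $\theta$ has a payoff vector $v(\cdot,\theta)$, a signal distribution $q_\theta\in\Delta(S)$, and a *label* $x(\theta)$. Each label $x$ has a nonempty *blind spot* $B_x\subseteq\mathbb N^{A\times S}$ such that $m'\le m\in B_x$ implies $m'\in B_x$.

We call $m\in\mathbb N^{A\times S}$ a *pattern*, and write $\ell_\theta(m)=\prod_{a,s}q_\theta(s)^{m(a,s)}$ for its likelihood. The *ideal posterior* at $(\theta,m)$ is proportional to $\nu(\theta')\ell_{\theta'}(m)$ on the set
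$$\{\theta':m\in B_{x(\theta')}\}\ \text{ if }m\in B_{x(\theta)},\qquad\{\theta':x(\theta')=x(\theta)\}\ \text{ otherwise,}$$
and is zero elsewhere. Outside the true blind spot, the agent learns the label. Inside it, they learn only that the label is unreadable.

**Lemma 1.** *For every design, $k>0$, and $\xi\in(0,1)$, there are an environment, a map $\theta:\Theta\to T$, and a set $\mathcal G$ of databases with the following properties.*

1. *Under $\mu_0$, $\theta(p)$ has distribution $\nu$, and $v(a,p)=v(a,\theta(p))$. Each outcome contains a signal with distribution $q_{\theta(p)}$, so each database has a pattern.*
2. *If $d\in\mathcal G$ is possible under $p$ and has pattern $m$, the posterior over types is the ideal posterior at $(\theta(p),m)$.*
3. *For all $p$ and $\alpha$, a draw from $\eta^p_\alpha$ lies in $\mathcal G$ with probability at least $1-\xi$. The same holds after adding one independent experience of any given action.*

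The proof attaches a secret to each pattern, and makes each outcome carry shares of these secrets. Each outcome also reveals the type with a small positive probability, whichever action is played. An agent with perfect memory in this environment therefore acts optimally from some period on.

## 4 Long-Run Beliefs and Choices

A *decision problem* consists of the actions $A$, a finite state space $\Omega$, a full-support prior $\bar\mu$, and payoffs $v(a,\omega)$. An environment *represents* it if there is a map $\omega:\Theta\to\Omega$ such that $\omega(p)$ has distribution $\bar\mu$ and $v(a,p)=v(a,\omega(p))$.

A belief $b\in\Delta(\Omega)$ is *strict* if it has a unique best reply $a(b)$. A *target* assigns to each state a finitely supported distribution $\tau_\omega$ over strict beliefs. Let $\sigma_\omega\in\Delta(A)$ be the induced distribution of best replies.

**Theorem 1.** *Suppose that every $\delta_\omega$ is strict and that at least three actions are best replies to strict beliefs. Fix any target and $\varepsilon>0$. For every sufficiently large $k$, there are an environment representing the decision problem and a set $\Theta'$ with $\mu_0(\Theta')\ge1-\varepsilon$ such that, for every $p\in\Theta'$:*

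1. *In every stochastic memory equilibrium, the action distribution is within $\varepsilon$ of $\sigma_{\omega(p)}$, and the distribution of beliefs about the state is within $\varepsilon$ of $\tau_{\omega(p)}$ in the Prokhorov metric.*
2. *Under every optimal Markovian policy, $\alpha_t$ converges almost surely to a stochastic memory equilibrium.*

For example, suppose there are two states, a bet on each, and a safe action that is optimal at intermediate beliefs. The target may put all weight on certainty of the opposite state. The agent then nearly always takes the losing bet, and is nearly certain that it is the better one.

The proof cuts the simplex of action distributions by many parallel planes and gives each ordinary type one of them as its blind spot. Away from that plane, the agent identifies the type's label and mixes over two actions, in proportions that lie on the plane. Near the plane, they conclude that the truth is one of a few rare types whose labels are never readable. They then interpret signals in a way that generates the target. This behavior also lies on the plane, so they stay there.

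The third action is what allows a plane to contain both behaviors. With two actions, all models move along the same line, and (1) restricts where they can end up.

**Proposition 1.** *Let $A=\{0,1\}$ and identify $\sigma_\omega$ with the probability of action 1. Suppose that for every $\varepsilon>0$ there are a capacity $k$ and a representing environment in which, with prior probability at least $1-\varepsilon$, every equilibrium is within $\varepsilon$ of $\sigma_{\omega(p)}$. Then, for every $y\in(0,1)$,*
$$y\sum_{\omega:\sigma_\omega>y}\bar\mu(\omega)L(1,\omega)+(1-y)\sum_{\omega:\sigma_\omega<y}\bar\mu(\omega)L(0,\omega)\le R_0.$$

If action 0 is the unique best reply to the prior, the target $\sigma\equiv1$ violates this inequality for $y$ close to 1. Thus Theorem 1 does not extend to two actions.

## 5 The Price of Limited Memory

Let $\overline{\mathcal P}_n(k)$ and $\underline{\mathcal P}_n(k)$ be the suprema of $\overline R_k/R_0$ and $\underline R_k/R_0$ over all environments with $n$ actions and $R_0>0$.

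**Theorem 2.** *For every $n\ge2$ there are constants $c_n,C_n>0$ such that, for all sufficiently large $k$,*
$$c_nk^{(n-1)/2}\le\overline{\mathcal P}_n(k)\le C_nk^{(n-1)/2},$$
$$c_nk^{(n-2)/2}\log k\le\underline{\mathcal P}_n(k)\le C_nk^{(n-2)/2}\log k.$$

In particular, the price is unbounded even with two actions and the most favorable equilibrium selection. It then grows logarithmically, while a third action makes it grow polynomially.

To see where the rates come from, note that a sample of size $k$ distinguishes about $k^{(n-1)/2}$ regions of the simplex. Inequality (1) allows expected regret $R_0$ in each region, and different models can use the allowances of different regions. One bad equilibrium requires mistakes in only one region. Ruling out good equilibria requires mistakes at every lower level of regret, which takes about $\sqrt k$ regions. The logarithm arises near the boundary of the simplex, where rare mistakes suffice to raise the frequency of a rarely played action.

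## 6 Conclusion

Unbiased recall and a correct prior do not by themselves tie long-run beliefs to the truth, and they do not make memory valuable. Results with these conclusions need restrictions on the environment, such as the independence and affiliation conditions that FLS use to obtain monotonicity. Our constructions use priors that are correlated across actions and payoffs that are learned slowly relative to $k$. We do not know the price of limited memory when the prior is independent across actions.

## A Appendix

### A.1 Preliminaries

**Lemma A.1.** *Fix $p$ and an optimal Markovian policy $\pi$. Almost surely, the set $\mathcal L$ of accumulation points of $(\alpha_t)$ satisfies $\mathcal L\subseteq\operatorname{conv}\psi^p_\pi(\mathcal L)$.*

*Proof.* Lemma 1 of FLS states that, almost surely, the total variation distance between $\eta^p_{\alpha_t}$ and the conditional distribution of the next database tends to zero. With the strong law for bounded martingale differences, this gives $\alpha_t-\frac1t\sum_{s=1}^{t-1}\psi^p_\pi(\alpha_s)\to0$. The distance from $\alpha_s$ to $\mathcal L$ tends to zero and $\psi^p_\pi$ is continuous, so these averages approach the compact convex set $\operatorname{conv}\psi^p_\pi(\mathcal L)$. □

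**Rates** Each of our designs has a null signal $\circ$. Any other signal has *rate* $\lambda$ under $\theta$ if its probability is $\lambda/k$, and $\circ$ takes the remaining probability. Let $M$ be the random pattern under $\eta^p_\alpha$. A signal with rate $\lambda$ appears a Poisson$(\lambda)$ number of times, whatever $\alpha$ is. These counts are independent of each other and of the null counts $M(a,\circ)$.

**Ranks** Given $H\ge1$, the *rank signals* are $2,\dots,H$. Let $\operatorname{top}(m)$ be the largest rank that appears in $m$, or 1 if none does. For a full-support distribution $\tau$ on $\{1,\dots,H\}$, the *$\tau$-rates* are
$$\lambda_h=\log\frac{\tau(1)+\dots+\tau(h)}{\tau(1)+\dots+\tau(h-1)}\le\log\frac1{\tau(1)}.$$
Under these rates $\mathbb P[\operatorname{top}(M)\le h]=\exp(-\sum_{i>h}\lambda_i)=\tau(1)+\dots+\tau(h)$, so $\operatorname{top}(M)$ has distribution $\tau$.

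Given $\Lambda>0$, the *level-$h$ rates* are $\Lambda$ for ranks up to $h$ and zero for higher ranks. Consider types of levels $1,\dots,H$ that have the same positive rates for all other non-null signals. A higher level makes the null signal less likely, so their likelihoods satisfy
$$\ell_h(m)=0\ \text{ if }h<\operatorname{top}(m),\qquad0<\ell_h(m)\le\ell_{\operatorname{top}(m)}(m)\ \text{ if }h\ge\operatorname{top}(m).\tag{2}$$

In each design below, for large $k$, the probabilities $q_\theta(\circ)$ are at least $1/2$ and differ by at most $H\Lambda/k$. If a pattern has at most $2k$ null signals, those signals therefore change the likelihood ratio of any two types by a factor of at most
$$(1+2H\Lambda/k)^{2k}\le C:=e^{4H\Lambda}.\tag{3}$$

### A.2 Proofs for Section 3

**Proof of Lemma 1.** Choose $N$ with $\mathbb P[\mathrm{Poisson}(k)\ge N]\le\xi/3$, and let $\kappa=\xi/(3N)$. Let $\mathbb F$ be a finite field whose size $Q$ exceeds the number of labels and satisfies $N^2/(Q-1)\le\xi/3$. Identify the labels with distinct nonzero elements of $\mathbb F$.

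Let $\mathcal C$ be the set of patterns $c$ whose total count satisfies $1\le|c|\le N$. Define the secret $g_c(\theta)$ to be $0$ if $c\in B_{x(\theta)}$ and $x(\theta)$ otherwise.

To draw a model, first draw $\theta$ from $\nu$. Then, independently for each $c\in\mathcal C$, draw a family of polynomials $(f_{c,a,s})_{a,s}$ over $\mathbb F$, uniformly subject to
$$\deg f_{c,a,s}<c(a,s),\qquad\sum_{a,s}f_{c,a,s}(0)=g_c(\theta).$$
Here $f_{c,a,s}=0$ when $c(a,s)=0$. There are $Q^{|c|-1}$ such families for each value of the secret.

When $a$ is played, draw independently a signal $s\sim q_\theta$, a uniform *tag* $z\in\mathbb F\setminus\{0\}$, and a coin with success probability $\kappa$. The outcome lists $s$, $z$, and the shares $(f_{c,a,s}(z))_{c\in\mathcal C}$. If the coin succeeds, the outcome also displays $\theta$. Utility is $v(a,\theta)/\kappa$ when $\theta$ is displayed, and zero otherwise. Draws with the same outcome distributions are identified with one another, and necessarily have the same type. This proves part 1.

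Let $\mathcal G$ consist of the databases with at most $N$ experiences, distinct tags, and no displayed type. A union bound proves part 3.

For part 2, let $d\in\mathcal G$ have pattern $m$ and be possible under a model of type $\theta$. Up to a common factor, its likelihood under type $\theta'$ is $\ell_{\theta'}(m)$ times the product over $c$ of the probability of the observed $c$-shares. There are two cases.

If $c\le m$, the shares determine every $f_{c,a,s}$ by interpolation. Their probability is $Q^{1-|c|}$ if $g_c(\theta')=g_c(\theta)$, and zero otherwise.

If instead $m(a,s)<c(a,s)$ for some $(a,s)$, take the polynomial of degree $m(a,s)$ that equals 1 at zero and vanishes at the tags observed with $(a,s)$. Adding a multiple of it to $f_{c,a,s}$ is a bijection between the families with any two given secrets, and it preserves the observed shares. Their probability therefore does not depend on $\theta'$.

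The posterior is thus proportional to $\nu(\theta')\ell_{\theta'}(m)$ on the types that agree with $\theta$ on all secrets with $c\le m$. If $m\in B_{x(\theta)}$, these secrets are all zero, and $\theta'$ agrees exactly when $m\in B_{x(\theta')}$. Otherwise $m\in\mathcal C$ and $g_m(\theta)=x(\theta)$, so $\theta'$ agrees exactly when it has the same label. □

### A.3 Proofs for Section 4

**Proof of Theorem 1.** List distinct strict beliefs $b_1,\dots,b_H$ that include every $\delta_\omega$ and the support of every $\tau_\omega$, and that have at least three different best replies. After an arbitrarily small perturbation of the target, we may assume that every $\tau_\omega$ gives every $b_h$ probability at least some $\tau_{\min}>0$. Set $\Lambda=\log(2/\tau_{\min})>1$ and define $C$ by (3). We choose a small $w>0$, then an integer $J\ge C/w^{H+1}$, and finally a large $k$.

*Step 1: The planes.* For each $\omega$, let $a_\omega=a(\delta_\omega)$. Choose a listed belief $b'_\omega$ with best reply $a'_\omega\ne a_\omega$, and a third action $a''_\omega$ with $\sigma_\omega(a''_\omega)>0$. For $j=1,\dots,J$, put $t_j=w^2j/J$ and define
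$$\chi_\omega(\alpha)=\alpha(a'_\omega)-\frac{\sigma_\omega(a'_\omega)}{\sigma_\omega(a''_\omega)}\alpha(a''_\omega),\qquad P_{\omega j}=\{\alpha\in\Delta(A):\chi_\omega(\alpha)=t_j\}.$$
Obtain $\tau_{\omega j}$ from $\tau_\omega$ by moving mass $t_j$ from $\delta_\omega$ to $b'_\omega$. We take $w^2\le\tau_{\min}/2$, so the $\tau_{\omega j}$-rates are at most $\Lambda$. The convex set $P_{\omega j}$ contains both
$$\beta_{\omega j}=\delta_{a_\omega}+t_j(\delta_{a'_\omega}-\delta_{a_\omega})\quad\text{and}\quad\gamma_{\omega j}=\sigma_\omega+t_j(\delta_{a'_\omega}-\delta_{a_\omega}).$$
The second is the action distribution induced by $\tau_{\omega j}$.

*Step 2: The design.* The signals are $\circ$, the ranks $2,\dots,H$, and an alarm. Each type has a state, which determines its payoffs. There are three kinds of type.

- The *decoys* of level $h\in\{1,\dots,H\}$ have total mass $w^h$ and states distributed as $b_h$. They have label $*$, level-$h$ rates, and alarm rate $\Lambda$.
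- The *shadows* with label $(\omega,j)$ have total mass $w/J$ and states distributed as $b'_\omega$. They have the $\tau_{\omega j}$-rates and alarm rate 1.
- The *ordinary type* with label $(\omega,j)$ has mass $\mu'(\omega)/J$ and state $\omega$. It has the $\tau_{\omega j}$-rates and alarm rate $-\log(1-t_j)\le2w^2$.

Choose $\mu'$ so that the distribution of the state is $\bar\mu$. Decoys and shadows have total mass at most $(|\Omega|+2)w$, so for small $w$ we have $\mu'(\omega)\ge\bar\mu(\omega)/2$.

Let $B_*$ contain all patterns. Let $B_{\omega j}$ contain $m$ if there is an $\alpha'\in P_{\omega j}$ with
$$m(a,\circ)\le k\alpha'(a)+2k^{2/3}\qquad\forall a.$$
Apply Lemma 1 with $\xi=k^{-3}$, and let $\Theta'$ be the models of ordinary type. For small $w$, $\mu_0(\Theta')\ge1-\varepsilon$.

*Step 3: Ideal posteriors.* Fix an ordinary type $(\omega,j)$ and any $\alpha$. Call $m$ *typical* if $|m(a,\circ)-k\alpha(a)|\le k^{2/3}$ for all $a$. For large $k$, typical patterns have at most $2k$ null signals. By the Poisson tail bound, $M$ is typical with probability at least $1-k^{-3}$, uniformly in $\alpha$, with or without one added experience. Let $m$ be typical.

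Suppose $m\notin B_{\omega j}$. The ideal posterior is then supported on the ordinary type and its shadows. Without an alarm, the odds of the shadows are at most $2w/\bar\mu(\omega)$. With an alarm, (3) shows that the odds of the ordinary type are at most $C\cdot2w^2/w$. For small $w$, the unique best reply is therefore $a_\omega$ without an alarm and $a'_\omega$ with one.

Suppose $m\in B_{\omega j}$, and let $i=\operatorname{top}(m)$. Whenever $m\in B_{\omega'j'}$, some $\alpha'\in P_{\omega'j'}$ satisfies $\alpha(a)\le\alpha'(a)+3k^{-1/3}$ for all $a$. Both vectors sum to one, so $\|\alpha-\alpha'\|\le3nk^{-1/3}$. The values $t_{j'}$ are $w^2/J$ apart, so for large $k$ this can hold for at most one $j'$ for each $\omega'$. The non-decoy types in the ideal posterior thus have prior mass at most $1/J$.

All rates are at most $\Lambda$, so by (3) each of these types has likelihood at most $C\ell_i(m)$. Together with (2), this bounds the odds against the level-$i$ decoys by
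$$\frac w{1-w}+\frac C{Jw^H}\le3w.$$
The belief about the state is within $3w$ of $b_i$, and for small $w$ its unique best reply is $a(b_i)$.

*Step 4: Equilibria.* Let $p$ have type $(\omega,j)$. The event $M\in B_{\omega j}$ is independent of the alarm and rank counts, and an alarm appears with probability $t_j$. By Step 3, for every $\alpha$ and $\rho$, $\psi^p_\rho(\alpha)$ is within $2k^{-3}$ of a convex combination of $\beta_{\omega j}$ and $\gamma_{\omega j}$. Hence $\psi^p_\rho$ maps $\Delta(A)$ into the convex set
$$U=\{\alpha\in\Delta(A):\operatorname{dist}(\alpha,P_{\omega j})\le k^{-1/3}\},$$
and every equilibrium lies in $U$.

If $\alpha\in U$, every typical pattern lies in $B_{\omega j}$. With probability at least $1-2k^{-3}$, the belief is then within $3w$ of $b_{\operatorname{top}(M)}$ and the action is $a(b_{\operatorname{top}(M)})$. The distribution of $b_{\operatorname{top}(M)}$ is $\tau_{\omega j}$, which is within $w^2$ of $\tau_\omega$ in total variation. This proves part 1.

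*Step 5: Convergence.* Fix $\pi$. For a database $d$ with pattern $m$, let $F(d)=\delta_{\pi(\mu(\cdot\mid d))}-\delta_{a(b_{\operatorname{top}(m)})}$. Then $\psi^p_\pi(\alpha)=\gamma_{\omega j}+\mathbb E_\alpha F(d)$. Differentiating the Poisson probabilities gives
$$\frac{\partial}{\partial\alpha(a)}\mathbb E_\alpha F(d)=k\,\mathbb E_\alpha[F(d^a)-F(d)],$$
where $d^a$ adds one independent experience of $a$ to $d$. For $\alpha\in U$, each of $F(d)$ and $F(d^a)$ vanishes with probability at least $1-2k^{-3}$. Thus $\psi^p_\pi$ has Lipschitz constant at most $4nk^{-2}<1/2$ on $U$.

By Lemma A.1, almost surely $\mathcal L\subseteq U$ and $\operatorname{diam}\mathcal L\le\frac12\operatorname{diam}\mathcal L$. So $\mathcal L$ is a single point, and by the same lemma it is a fixed point of $\psi^p_\pi$. □

**Proof of Proposition 1.** Fix $y$, and take $\varepsilon$ smaller than every nonzero $|\sigma_\omega-y|$. Fix an optimal policy $\pi$, and consider a model $p$ whose equilibria are all within $\varepsilon$ of $\sigma_{\omega(p)}$. If $\sigma_{\omega(p)}>y$, the continuous map $\psi^p_\pi:[0,1]\to[0,1]$ has no fixed point in $[0,y]$, so $\psi^p_\pi(y)>y$. Symmetrically, $\sigma_{\omega(p)}<y$ implies $\psi^p_\pi(y)<y$. Substitute these bounds into (1) at $\alpha=y$, discard the remaining nonnegative terms, and let $\varepsilon\to0$. □

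### A.4 Proofs for Section 5

All implicit constants in this section depend only on $n$.

**Proof of Theorem 2: upper bounds.** For $m\in\mathbb N^A$, let
$$P_\alpha(m)=e^{-k}\prod_a\frac{(k\alpha(a))^{m_a}}{m_a!}$$
be the probability of recalling $m_a$ experiences of each action $a$. Let $P^*(m)=\max_\alpha P_\alpha(m)$, which for $m\ne0$ is attained at $\hat\alpha=m/|m|$. Write $s(m)=\min_am_a$.

*Step 1: Two sums.* Stirling's bounds give $\sqrt{1+j}\le j!\,e^j/j^j\le e\sqrt{1+j}$ for $j\ge0$. If $|m|=N$ and $\bar a$ indexes a largest coordinate, then $1+m_{\bar a}\ge(1+N)/n$, so
$$P^*(m)\le e\sqrt n\;\frac{e^{-k}k^N}{N!}\prod_{a\ne\bar a}(1+m_a)^{-1/2}.$$
Sum over the choice of $\bar a$ and the other coordinates, using $\sum_{j=0}^N(1+j)^{-1/2}\le2\sqrt{1+N}$, and then average over $N\sim\mathrm{Poisson}(k)$. This gives the first estimate below. For the second, also choose a smallest coordinate other than $\bar a$, and apply $\sum_{j=0}^N(1+j)^{-1}\le1+\log(1+N)$ to it:
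$$\sum_mP^*(m)=O\big(k^{(n-1)/2}\big),\qquad\sum_m\frac{P^*(m)}{\sqrt{1+s(m)}}=O\big(k^{(n-2)/2}\log k\big).\tag{4}$$

*Step 2: The worst equilibrium.* Given $m$, the database consists of $m_a$ independent draws from each $p_a$, whatever $\alpha$ is. Let $f_p(m)$ be the expected sum of $L(a,p)$ over all best replies $a$ to this database. For fixed $m$ the agent's posterior is correct, and there are at most $n$ best replies. The argument for (1) therefore gives the first inequality below, and the second is immediate:
$$\sum_p\mu_0(p)f_p(m)\le nR_0,\qquad L(\psi^p_\rho(\alpha),p)\le\sum_mP_\alpha(m)f_p(m).\tag{5}$$
Thus $\overline R_k\le nR_0\sum_mP^*(m)$, and (4) applies.

*Step 3: Mistakes at every level.* Fix $p$ and $\pi$, and suppress them in $L$ and $\psi$. Let $r=\inf_{\alpha\in\mathcal E_k(p)}L(\alpha)$ and suppose $r>0$. We claim that for every $z\in(0,r)$ there is an $\alpha^z$ with
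$$L(\alpha^z)=z<L(\psi(\alpha^z)).$$
Choose $a^*$ with $L(a^*)=0$. On $\{\alpha:L(\alpha)\le z\}$, consider the continuous self-map
$$\alpha\mapsto\lambda\psi(\alpha)+(1-\lambda)\delta_{a^*},\qquad\lambda=\frac z{\max\{z,L(\psi(\alpha))\}}.$$
It has a fixed point by Brouwer's theorem. If $\lambda=1$ there, that point is an equilibrium with regret below $r$, which is impossible. So $\lambda<1$, which proves the claim.

*Step 4: The best equilibrium.* Suppose $s=s(m)\ge1$. Let $t_a=\alpha^z(a)/\hat\alpha(a)$ and $\phi(t)=te^{1-t}$. Since $\sum_am_a(t_a-1)=0$,
$$P_{\alpha^z}(m)=P^*(m)\prod_a\phi(t_a)^{m_a}.$$
The number $z/L(\hat\alpha)$ is a weighted average of the $t_a$. The function $\phi$ rises to its maximum of 1 at $t=1$ and then falls, so some $a$ has $\phi(t_a)\le\phi(z/L(\hat\alpha))$. Hence
$$P_{\alpha^z}(m)\le P^*(m)\,\phi(z/L(\hat\alpha))^{s},\qquad\int_0^\infty\phi(t)^s\frac{dt}t=\frac{e^s(s-1)!}{s^s}\le\frac e{\sqrt s}\le\frac4{\sqrt{1+s}}.$$
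If $s(m)=0$, use $P_{\alpha^z}(m)\le P^*(m)$ and $\int_{r/2}^rdz/z\le4$.

By Step 3 and (5), $z\le\sum_mP_{\alpha^z}(m)f_p(m)$. Insert the bounds just obtained, divide by $z$, and integrate over $(r/2,r)$:
$$\frac r2\le4\sum_m\frac{P^*(m)f_p(m)}{\sqrt{1+s(m)}}.$$
This is trivial when $r=0$. Averaging over $p$ and applying (4) and (5) bounds $\underline R_k/R_0$ as required. □

**Proof of Theorem 2: lower bounds.** We describe a common design and then specialize it twice. Throughout, $k$ is large.

*Step 1: Geometry.* Let $A=\{0,\dots,n-1\}$, $H=n-1$, and $\Lambda=\log n$. Choose a $k^{-1/2}$-separated set $\mathcal B\subseteq\Delta(\{1,\dots,H\})$ whose points have all coordinates at least $1/n$, with $|\mathcal B|$ of order $k^{(n-2)/2}$. For $n=2$ this is a single point. The *ray* of $\beta$ consists of the points
$$\alpha(\beta,y)=y\delta_0+(1-y)\beta,\qquad y\in[0,1].$$

The signals are $\circ$, the ranks $2,\dots,H$, and possibly some *neutral* signals, each of which has the same positive rate under every type. The total rate of non-null signals will be at most $\sqrt k$. Define
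$$\operatorname{Box}(\alpha)=\{m:m(a,\circ)\le k\alpha(a)+2n\sqrt k\ \ \forall a\}.$$
Patterns in a box have at most $2k$ null signals. Say that $m$ is *close to* $\alpha$ if $|m(a,\circ)-k\alpha(a)|\le2n\sqrt k$ for all $a$. By Chebyshev's inequality, under $\eta^p_\alpha$ this fails with probability at most $n/(2n-1)^2\le1/2$.

If $m$ is close to $\alpha$ and lies in $\operatorname{Box}(\alpha')$, then $\alpha(a)\le\alpha'(a)+4n/\sqrt k$ for all $a$, so $\|\alpha-\alpha'\|\le4n^2/\sqrt k$. For $\alpha=\alpha(\beta,y)$ and $\alpha'=\alpha(\beta',y')$ with $y,y'\le1/2$, this gives
$$\|(\beta,y)-(\beta',y')\|\le16n^2/\sqrt k.\tag{6}$$
Let the integer $D=D(n)$ bound the size of any $k^{-1/2}$-separated subset of a ball of this radius in $\mathbb R^n$.

*Step 2: The common design.* There is a set $X$ of *ordinary types*. Each $x\in X$ has its own label, a point $\beta_x\in\mathcal B$, and a loss $W_x>0$. There are also *guards*, each with its own label, and a *decoy* with label $*$. Finally, every label $x\in X\cup\{*\}$ has *helpers* $(x,1),\dots,(x,H)$. The prior is uniform over types. With $K=C(D+2)$ and $\iota=1/(|X|+1)$, the rank rates and payoffs are as follows.

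| Type | Rank rates | Only nonzero payoff |
|---|---|---|
| ordinary $x$ | $\beta_x$-rates | $-W_x$ from action 0 |
| guard | level $H$ | $-K$ from action 0 |
| decoy | level $H$ | $K(D+1)$ from action 0 |
| helper $(x,h)$ | level $h$ | $\iota^h$ from action $h$ |

No action is optimal for every type. Evaluating action 1 gives
$$0<|T|R_0\le K(D+1)+n=O(1).\tag{7}$$
The regret of $\alpha$ at the ordinary type $x$ is $W_x\alpha(0)$.

The blind spot $B_*$ contains all patterns. Let $N(m)$ be the number of guards whose blind spots contain $m$, and let $W(m)=\sum_{x\in X:m\in B_x}W_x$. Both specializations will have two properties.

(a) All blind spots depend only on null and neutral counts, and $B_x$ is contained in a union of boxes for each $x\in X$.

(b) Under every ordinary type and every $\alpha$, $W(M)\le N(M)$ with probability at least $1-k^{-2}$.

*Step 3: Behavior.* Consider the ideal posterior at an ordinary type $x$ and a pattern with $W(m)\le N(m)$. Score each action by $\sum_\theta\ell_\theta(m)v(a,\theta)$, summing over the types that this posterior retains.

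Action $h\ge1$ scores $\iota^h\ell_h(m)$ times the number of retained labels in $X\cup\{*\}$. By (2), the unique best of these actions is $\operatorname{top}(m)$, and its score lies in $(0,\ell_{\operatorname{top}(m)}(m)]$.

If $m\notin B_x$, action 0 scores at most zero. If $m\in B_x$, it scores
$$K\big(D+1-N(m)\big)\ell_H(m)-\sum_{x'\in X:m\in B_{x'}}W_{x'}\ell_{x'}(m).$$
In this case (a) and (3) show that every likelihood is at most $C\ell_H(m)$. The score is at most zero if $N(m)>D$. If $N(m)\le D$, it is at least $(K-CD)\ell_H(m)=2C\ell_H(m)$, which exceeds the score of $\operatorname{top}(m)$.

The agent thus plays 0 if $m\in B_x$ and $N(m)\le D$, and plays $\operatorname{top}(m)$ otherwise. Under type $x$, let
$$z_x(\alpha)=\mathbb P_\alpha[M\in B_x,\ N(M)\le D].$$
By (a), this event is independent of $\operatorname{top}(M)$, which has distribution $\beta_x$. Apply Lemma 1 with $\xi=k^{-2}$ and put $\zeta=2k^{-2}$. By (b), for every $p$ of type $x$,
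$$\|\psi^p_\rho(\alpha)-\alpha(\beta_x,z_x(\alpha))\|\le\zeta\qquad\forall\alpha,\rho.\tag{8}$$

Call $y$ *rising for $x$* if $z_x(\alpha(\beta_x,y))\ge y+k^{-1/8}/4$. We claim that for such a $y$,
$$\alpha(0)=y\ \text{ and }\ \alpha\text{ is within }\zeta\text{ of the ray of }\beta_x\quad\Longrightarrow\quad\psi^p_\rho(\alpha)(0)>y.\tag{9}$$
Indeed, such an $\alpha$ is within $2\zeta$ of $\alpha(\beta_x,y)$, the function $z_x$ is $nk$-Lipschitz, and $(2nk+1)\zeta<k^{-1/8}/4$.

*Step 4: The worst equilibrium.* Use no neutral signals. Let $X$ consist of the pairs $x=(\beta,y)$ with $\beta\in\mathcal B$ and $y\in[1/8,1/4]$ a multiple of $k^{-1/2}$. Set $\beta_x=\beta$, $W_x=1$, and $B_x=\operatorname{Box}(\alpha(\beta,y))$. For each $x$, include one guard with the same blind spot. Then (a) holds, and $W=N$ gives (b).

A pattern close to $\alpha(\beta,y)$ lies in $B_x$, and by (6) it has $N(m)\le D$. So $z_x(\alpha(\beta,y))\ge1/2$, and $y$ is rising for $x$.

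Fix $p$ of type $x$ and a policy $\pi$. On $\{\alpha:\alpha(0)\ge y\}$, send $\alpha$ to the first point of the segment from $\psi^p_\pi(\alpha)$ to $\delta_0$ that gives action 0 probability at least $y$. This continuous self-map has a fixed point $\alpha$. If $\psi^p_\pi(\alpha)(0)<y$, then $\alpha(0)=y$, and by (8) and convexity $\alpha$ is within $\zeta$ of the ray. This contradicts (9). So $\alpha$ is an equilibrium, and $\alpha(0)\ge1/8$.

Hence $|T|\overline R_k\ge|X|/8$, which has order $k^{(n-1)/2}$. With (7), this proves the first lower bound.

*Step 5: The best equilibrium.* Let $I=\lfloor(\log_2k)/8\rfloor$ and $G=\lceil k^{1/4}\rceil$. Introduce neutral signals $(g,i)$ for $1\le g\le G$ and $1\le i\le I$, each with rate $\log2$. Their total rate is $o(\sqrt k)$. Let $E(g,i)$ be the set of patterns containing none of $(g,1),\dots,(g,i)$. This event has probability $2^{-i}$, independently across $g$.

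For $y\in[0,1/8]$, let $i(y)$ be the largest $i\in\{1,\dots,I\}$ with $y\le2^{-i}/4$. The ordinary types are the triples $x=(\beta,g,j)\in\mathcal B\times\{1,\dots,G\}\times\{1,\dots,I\}$, with $\beta_x=\beta$ and
$$y_x=\frac{2^{-j}}4,\qquad W_x=\frac{2^j}{8G},\qquad B_x=\bigcup_{0\le y\le y_x}\Big(\operatorname{Box}(\alpha(\beta,y))\cap E(g,i(y))\Big).$$
For each $\beta\in\mathcal B$, include one guard with blind spot $\bigcup_{0\le y\le1/8}\operatorname{Box}(\alpha(\beta,y))$. These sets are nonempty and closed downward, and they satisfy (a).

To verify (b), consider the patterns with at least $k-k^{2/3}$ null signals and with
$$\#\{g:m\in E(g,i)\}\le2G\,2^{-i}\qquad\forall i\le I.$$
Since $G2^{-I}\ge k^{1/8}$, Chernoff bounds show that $M$ has these properties with probability at least $1-k^{-2}$. If such an $m$ lies in both $\operatorname{Box}(\alpha(\beta,y))$ and $\operatorname{Box}(\alpha(\beta,y'))$, summing the smaller of the two bounds over actions gives
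$$k-k^{2/3}\le k(1-|y-y'|)+2n^2\sqrt k.$$
Thus $|y-y'|\le2k^{-1/3}\le2^{-I}/4$, which implies $|i(y)-i(y')|\le1$.

Fix a $\beta$ whose guard's blind spot contains $m$. By the last inequality, there is an $i$ such that every $y\le1/8$ with $m\in\operatorname{Box}(\alpha(\beta,y))$ has $i(y)\in\{i,i+1\}$. If $m\in B_{(\beta,g,j)}$, it follows that $j\le i+1$ and $m\in E(g,i)$. The types with this $\beta$ therefore contribute at most
$$2G\,2^{-i}\sum_{j=1}^{i+1}\frac{2^j}{8G}\le1$$
to $W(m)$. All other $\beta$ contribute nothing, so $W(m)\le N(m)$.

Now fix $x=(\beta,g,j)$ and $y\le y_x$. A pattern that is close to $\alpha(\beta,y)$ and lies in $E(g,i(y))$ belongs to $B_x$, and by (6) it has $N(m)\le D$. By independence,
$$z_x(\alpha(\beta,y))\ge\frac{2^{-i(y)}}2\ge y+\frac{2^{-I}}4\ge y+\frac{k^{-1/8}}4.$$
So every $y\in[0,y_x]$ is rising for $x$. By (8), every equilibrium at a model of type $x$ is within $\zeta$ of the ray of $\beta_x$, and (9) then forces $\alpha(0)>y_x$. Therefore
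$$|T|\,\underline R_k\ge\sum_{x\in X}W_xy_x=\frac{|\mathcal B|\,I}{32},$$
which has order $k^{(n-2)/2}\log k$. With (7), this proves the second lower bound. □
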